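\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage,enumitem,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\Prob}{\mathscr P}
\newcommand{\Mart}{\mathscr M}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\hM}{\widehat M}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
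\newcommand{\Law}{\operatorname{Law}}

\title{First-Order Convergence of $q_x$-Bass Interpolations\\ under Marginal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of the $q_x$-Bass scheme, which approximates the calibrated martingale whose volatility is closest to a reference coefficient. Marini proved that the scheme has order $1/2$. For smooth, bounded and non-degenerate coefficients, and marginals with finite $p$-th moments, we prove in every dimension that the order on graded partitions is $\min\{(p-1)/2,1\}$, and we show that this exponent is optimal. On arbitrary partitions of mesh $h$ we bound the error by $h^{1-1/p}$, and by $h\log(1/h)$ for compactly supported marginals. We assume neither densities, nor irreducibility, nor the existence of optimal dual potentials.
\end{abstract}

\section{Introduction}

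Option prices constrain the marginal distributions of a pricing model, but they leave its dynamics largely open. Optimal transport resolves this ambiguity by choosing the calibrated model that deviates least from a reference. Tan--Touzi \cite{TaTo13} and Huesmann--Trevisan \cite{HuTr19} developed the duality theory of such problems, and Guo--Loeper--Wang \cite{GuLoWa22} applied it to calibration. For finitely many price constraints and bounded characteristics, well-posedness was recently established by Chassagneux--Cr\'epey--Loeper--Ruelland \cite{ChCrLoRu26}.

A Brownian reference leads to the martingale Benamou--Brenier problem \cite{BaBeHuKa20} and to Bass martingales, which can be computed by a fixed-point iteration \cite{CoHe21}. Tschiderer \cite{Ts24} replaced the Gaussian law by a general measure $q$, and Marini \cite{Ma26a} by a state-dependent kernel $q_x$. In \cite{Ma26b}, Marini used the resulting $q_x$-Bass martingales to approximate
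\begin{equation}\label{eq:MOT}
MOT:=\inf_{M\in\Mart_{[t_0,t_1]}}J(M),\qquad J(M):=\EE\int_{t_0}^{t_1}|\sigma_t-\hs(t,M_t)|^2\,dt .
\end{equation}
Here $\hs$ is the reference coefficient, and $\Mart_{[t_0,t_1]}$ is the set of calibrated martingales $dM_t=\sigma_t\,dB_t$. Given a partition $\Tcal=\{t_0=s_1<\dots<s_{n+1}=t_1\}$, let $q_x^{(i)}$ be the reference kernel of the $i$-th step. The discrete problem is
\begin{equation}\label{eq:MWT}
MWT_\Tcal:=\inf_{\eta\in\mathcal M_\Tcal}F(\eta),\qquad
F(\eta):=\sum_{i=1}^n\ \inf_{\pi\in\Mart(\eta_i,\eta_{i+1})}\int\mathcal W_2^2(\pi_x,q^{(i)}_x)\,\eta_i(dx),
\end{equation}
where $\mathcal M_\Tcal$ is the set of calibrated chains of marginals. For Lipschitz $\hs$, \cite[Theorem~3.3]{Ma26b} states that if \eqref{eq:MWT} has an optimizer with a Bass interpolation $M^\Tcal$, then
\[
0\le J(M^\Tcal)-MOT\le C|\Tcal|^{1/2},
\]
where $|\Tcal|$ is the mesh. We know of no better bound in the literature.

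In this paper we determine the order of the scheme for smooth, bounded and uniformly elliptic $\hs$. Our main result, Theorem~\ref{thm:main}, bounds both $J(M^\Tcal)-MOT$ and $|MWT_\Tcal-MOT|$ by a constant times the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
prescribed marginals & arbitrary partitions & graded partitions, $n$ steps\\ \hline
$p$-th moments, $2\le p<3$ & $|\Tcal|^{1-1/p}$ & $n^{-(p-1)/2}$\\
$p$-th moments, $3\le p<\infty$ & $|\Tcal|^{1-1/p}$ & $n^{-1}$\\
compact supports & $|\Tcal|\log(2+1/|\Tcal|)$ & $n^{-1}$
\end{tabular}
\end{center}
The last line also covers a given initial law together with finitely many option prices in the relative interior of the attainable set. The graded partitions are explicit and depend only on the maturities. With third moments, an accuracy $\eps$ thus requires $O(\eps^{-1})$ one-step transport problems instead of $O(\eps^{-2})$.

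We ask more of $\hs$ and of the marginals than \cite{Ma26b} does, and some strengthening is unavoidable. For $2\le p\le3$, no choice of partitions improves the exponent $(p-1)/2$ for $J(M^\Tcal)-MOT$. For the error in the value, order one cannot be exceeded even with compact supports, and order $1/2$ cannot be exceeded if $\hs$ is merely Lipschitz. We do not claim that the rates for arbitrary partitions are sharp.

The proof in \cite{Ma26b} compares the discrete and continuous costs of an arbitrary martingale. We show that, for a nearly optimal martingale, the two costs are much closer. To this end we compare the martingale, on each step, with the optimal diffusion of a smooth dual potential. The difficulty is that the derivatives of this potential must be bounded along a process unrelated to it. We obtain such bounds by perturbing the terminal condition by an amount proportional to the step size.

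Several of our tools are borrowed. The Legendre transform of the Hamilton--Jacobi--Bellman equation, and second derivative estimates for equations of this type, appear in the work of Loeper \cite{Lo18} and Loeper--Quir\'os \cite{LoQu19}. Our third derivative estimate is a probabilistic form of Bernstein's classical method. Partitions refined before each maturity come from the approximation of stochastic integrals and backward equations with irregular data; see Geiss \cite{Ge02} and Geiss--Geiss--Gobet \cite{GeGeGo12}.

Section~\ref{sec:setting} fixes the setting and defines the Bass interpolation of an arbitrary chain. Section~\ref{sec:main} deduces the main theorem from a comparison of the two costs, which is proved in Section~\ref{sec:comparison}. Section~\ref{sec:further} contains the lower bounds and an extension to references such as the Black--Scholes model. Four technical proofs are given in the appendix.

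\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\langle\cdot,\cdot\rangle$ for the Hilbert--Schmidt product. The set $\Prob_p(\RR^d)$ consists of the laws with finite $p$-th moment, and $\Prob_\infty(\RR^d)$ of those with compact support. We set $\mu(f):=\int f\,d\mu$ and $m_2(\mu):=\mu(|\cdot|^2)$. The symbols $\preceq_c$, $\mathcal W_2$ and $\Mart(\mu,\nu)$ stand for the convex order, the quadratic Wasserstein distance and the martingale couplings of $\mu$ and $\nu$. The kernel of a coupling $\pi$ is $\pi_x$, and $f^*$ is the convex conjugate of $f$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, on $t_1-t_0$ and on the bounds in Assumption~\ref{ass:ref}.

\section{The reference martingale and the Bass interpolation}\label{sec:setting}

We use the framework of \cite{Ma26b} with state space $\RR^d$. The filtration $(\Fcal_t)$ satisfies the usual conditions, $B$ is a $d$-dimensional $(\Fcal_t)$-Brownian motion, and $\Fcal_{t_0}$ carries a uniform random variable. A \emph{Brownian martingale} is a square-integrable martingale of the form $dM_t=\sigma_t\,dB_t$.

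Let $t_0=T_0<\dots<T_m=t_1$ be the maturities. At each of them we impose either a marginal in $\Prob_2(\RR^d)$, or finitely many (possibly no) equalities and weak inequalities for expectations of Lipschitz payoffs. The piecewise affine payoffs of \cite{Ma26b} are Lipschitz. The set $\Mart_{[t_0,t_1]}$ of Brownian martingales satisfying the constraints is assumed to be nonempty. Every partition contains the maturities, and $h_i:=s_{i+1}-s_i$. A \emph{chain} is a sequence $\eta_1\preceq_c\dots\preceq_c\eta_{n+1}$ in $\Prob_2(\RR^d)$, and $\mathcal M_\Tcal$ is the set of chains satisfying the constraints.

\begin{assumption}[Reference coefficient]\label{ass:ref}
The map $\hs:[t_0,t_1]\times\RR^d\to\RR^{d\times d}$ is bounded, uniformly Lipschitz in $t$, and has bounded derivatives in $x$ up to order three. Moreover, $\alpha:=\hs\hs^T\ge c_0I$ for some $c_0>0$.
\end{assumption}

This assumption is in force unless we say otherwise. Let $\hM^{s,x}$ solve $d\hM_t=\hs(t,\hM_t)\,dB_t$ with $\hM_s=x$. The kernels $q_x^{(i)}:=\Law(\hM^{s_i,x}_{s_{i+1}})$ are absolutely continuous \cite[Theorem~2.3.1]{Nu06}. For a Brownian martingale $M$ we set
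\[
\hM_r:=\hM_r^{s_i,M_{s_i}}\quad\text{for }r\in(s_i,s_{i+1}],\qquad
J_\Tcal(M):=\EE\int_{t_0}^{t_1}|\sigma_r-\hs(r,\hM_r)|^2\,dr .
\]
We denote by $J^i$ and $J^i_\Tcal$ the contributions of the $i$-th step to $J$ and $J_\Tcal$.

\begin{definition}[Bass interpolation of a chain]\label{def:interp}
Let $\eta$ be a chain, and let $\pi^{(i)}$ attain the $i$-th infimum in $F(\eta)$. Let $f_i(x,\cdot)$ be the Brenier map from $q_x^{(i)}$ to $\pi_x^{(i)}$. Starting from $M^\eta_{t_0}\sim\eta_1$, define recursively
\[
M^\eta_r:=\EE\big[f_i(M^\eta_{s_i},\hM_{s_{i+1}})\,\big|\,\Fcal_r\big],\qquad r\in[s_i,s_{i+1}].
\]
\end{definition}

The couplings $\pi^{(i)}$ exist by the proof below, and $f_i$ can be chosen jointly measurable \cite{FoGuMe10}. By martingale representation, $M^\eta$ is a Brownian martingale with marginals $\eta$ on $\Tcal$. If $\pi^{(i)}$ is a $q_x^{(i)}$-Bass martingale, then $\pi^{(i)}_x$ is the image of $q_x^{(i)}$ under $\nabla v(a(x)+\cdot)$ for a convex function $v$, and this map is $f_i(x,\cdot)$. Hence Definition~\ref{def:interp} extends the interpolation of \cite[Definition~3.2]{Ma26b} to all chains.

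Parts (i) and (ii) of the next lemma are essentially contained in \cite[Lemma~A.1]{Ma26b}.

\begin{lemma}[Properties of the discrete problem]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every Brownian martingale, $|J^i_\Tcal-J^i|\le C\sqrt{h_i}\,\min\{J^i,J^i_\Tcal\}$.
\item If $M$ has marginals $\eta$ on $\Tcal$, then $J_\Tcal(M)\ge F(\eta)=J_\Tcal(M^\eta)$.
\item The functional $\widetilde F(\eta):=F(\eta)-m_2(\eta_{n+1})+m_2(\eta_1)$ is convex and at least $-Cm_2(\eta_{n+1})^{1/2}$. It is weakly lower semicontinuous on sets where $m_2(\eta_{n+1})$ is bounded. It does not increase when $\eta_{n+1}$ increases in convex order.
\item If at least one marginal is prescribed, then \eqref{eq:MWT} has an optimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
On the $i$-th step, $e(r):=\EE|M_r-\hM_r|^2$ is at most $J_\Tcal^i$ by It\^o's isometry, and at most $CJ^i$ by Gronwall's inequality. The triangle inequality gives $|(J_\Tcal^i)^{1/2}-(J^i)^{1/2}|\le C(h_i\sup e)^{1/2}$, which implies (i). For (ii), condition on $M_{s_i}$ in the identity $J^i_\Tcal=\EE|M_{s_{i+1}}-\hM_{s_{i+1}}|^2$.

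The $i$-th term of $F$ is the infimum of $\int|y-z|^2d\gamma$ over the laws $\gamma$ of $(x,y,z)$ under which $(x,y)$ has law in $\Mart(\eta_i,\eta_{i+1})$ and $z$ has conditional law $q_x^{(i)}$ given $x$. These conditions are linear. Since $x\mapsto q^{(i)}_x$ is continuous, they are preserved by weak limits with bounded second moments. Thus the infimum is attained, and $F$ is convex and lower semicontinuous along such limits.

To obtain $\widetilde F$, replace the integrand by $|z-x|^2-2(y-x)\cdot(z-x)$. This is uniformly integrable along the same sequences, because $z-x$ has bounded fourth moments. Its integral is unchanged if $y$ is moved further by an independent martingale kernel. Together with Strassen's theorem and the Cauchy--Schwarz inequality, this proves (iii).

Finally, $m_2(\eta_{n+1})-m_2(\eta_1)\le2F(\eta)+C$ by (ii). If one marginal is fixed, minimizing sequences therefore have bounded second moments. The constraints pass to their weak limits, and (iv) follows.
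\end{proof}

\section{Order of approximation of dynamic martingale optimal transport}\label{sec:main}

The rate depends on an exponent $p\in[2,\infty]$, which enters through the following condition.

\begin{assumption}[Constraints of order $p$]\label{ass:con}
At least one marginal is prescribed, and $T_*$ denotes the last maturity at which this happens.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} If $T_*>t_0$, the marginal prescribed at $T_*$ belongs to $\Prob_p(\RR^d)$.
\item\label{C2} Write the constraints after $T_*$ as $\mathsf f(M)\in\Zcal$, where $\mathsf f(M)$ is the vector of expected payoffs and $\Zcal$ is a product of closed intervals. Let $\Dcal$ be the set of $z$ for which the problem remains feasible with $\Zcal+z$ in place of $\Zcal$. Then $0$ lies in the relative interior of $\Dcal$.
\end{enumerate}
\end{assumption}

Condition \ref{C2} is the usual qualification for Lagrange multipliers; compare \cite{ChCrLoRu26}. It is void when the terminal marginal is prescribed. When only the initial marginal is prescribed, \ref{C1} is void and we may take $p=\infty$.

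For $p<\infty$ let $\|M\|_{(p)}:=\|M_{t_1}-M_{t_0}\|_{L^p}$. Let $\|M\|_{(\infty)}$ be the BMO norm, that is, the least constant whose square bounds $\EE[|M_{t_1}-M_\tau|^2\,|\,\Fcal_\tau]$ for all stopping times $\tau$. The John--Nirenberg inequality \cite[Chapter~2]{Ka94} gives
\begin{equation}\label{eq:JN}
\EE\Big[\sup_{t\ge\tau}|M_t-M_\tau|^\beta\,\Big|\,\Fcal_\tau\Big]\le C_\beta\|M\|_{(\infty)}^\beta,\qquad 1\le\beta<\infty .
\end{equation}
From now on, $M^\Tcal$ denotes the Bass interpolation of any optimizer of \eqref{eq:MWT}.

\begin{proposition}[Uniform moment bound]\label{prop:moment}
Under Assumption~\ref{ass:con}, $\sup_\Tcal\|M^\Tcal\|_{(p)}<\infty$.
\end{proposition}

\begin{proof}
Up to time $T_*$ the bound follows from \ref{C1}. By \eqref{eq:JN}, it suffices to bound the BMO norm of $M:=M^\Tcal$ on $[T_*,t_1]$.

Let $w_\Tcal(z)$ be the value of \eqref{eq:MWT} with $\Zcal+z$ in place of $\Zcal$. By Lemma~\ref{lem:basic}, $w_\Tcal$ is convex and nonnegative with domain $\Dcal$, and $\sup_\Tcal w_\Tcal(z)<\infty$ for each $z\in\Dcal$. By \ref{C2}, the functions $w_\Tcal$ are uniformly bounded on a simplex which is a relative neighbourhood of $0$. Convexity then gives a constant $\Lambda$, independent of $\Tcal$, such that $w_\Tcal(z)\ge w_\Tcal(0)-\Lambda|z|$ on $\Dcal$.

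Fix a stopping time $\tau\ge T_*$ and $E\in\Fcal_\tau$. Put $u_r:=\sigma_r-\hs(r,\hM_r)$ and $e:=\EE[\mathbf 1_E\int_\tau^{t_1}|u_r|^2dr]$. Define $M'$ step by step by $M'_{t_0}=M_{t_0}$ and
\[
\sigma'_r=\hs(r,\hM'_r)+u_r\big(1-\mathbf 1_{E\cap\{r>\tau\}}\big),
\]
where $\hM'$ is the reference restarted from $M'$. Then $M'=M$ up to time $\tau$ and outside $E$, and $J_\Tcal(M')=w_\Tcal(0)-e$. Gronwall's inequality yields $\sup_r\EE|M_r-M_r'|^2\le Ce$. Hence $z:=\mathsf f(M')-\mathsf f(M)$ satisfies $|z|\le C\sqrt{e\,\PP(E)}$, with $C$ depending on the payoffs. As $M'$ is feasible for $\Zcal+z$, we have $e\le\Lambda|z|$, and so $e\le C\Lambda^2\PP(E)$. Since $\hs$ is bounded, this is the required estimate.
\end{proof}

Let $T(s)$ be the first maturity strictly after $s$. We define the graded mesh and the rate by
\[
|\Tcal|_*:=\max_i\frac{h_i}{\sqrt{T(s_i)-s_i}},\qquad
\omega_p(\Tcal):=\begin{cases}
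\min\big\{|\Tcal|_*^{(\bar p-1)/2},\ |\Tcal|^{1-1/p}\big\},&p<\infty,\\[1mm]
\min\big\{|\Tcal|_*,\ |\Tcal|\log(2+1/|\Tcal|)\big\},&p=\infty,
\end{cases}
\]
where $\bar p:=\min\{p,3\}$. The next estimate, proved in Section~\ref{sec:comparison}, takes the place of Lemma~\ref{lem:basic}(i).

\begin{proposition}[Comparison of the two costs]\label{prop:comparison}
Let $p\in[2,\infty]$ and let $M\in\Mart_{[t_0,t_1]}$ satisfy $\|M\|_{(p)}<\infty$. Then, for every partition $\Tcal$,
\[
|J_\Tcal(M)-J(M)|\le\tfrac12\big(J(M)-MOT\big)+C\omega_p(\Tcal),
\]
where $C$ depends also on $p$, on the maturities and on an upper bound for $\|M\|_{(p)}$.
\end{proposition}

\begin{theorem}[Order of the $q_x$-Bass scheme]\label{thm:main}
Suppose that Assumptions~\ref{ass:ref} and~\ref{ass:con} hold, with $p\in[2,\infty]$. Then \eqref{eq:MWT} has an optimizer for every partition $\Tcal$. There is a constant $C$, independent of $\Tcal$ and of the optimizer, such that
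\begin{equation}\label{eq:main}
0\le J(M^\Tcal)-MOT\le C\omega_p(\Tcal),\qquad |MWT_\Tcal-MOT|\le C\omega_p(\Tcal).
\end{equation}
In particular, consider the graded partition with $n=mk$ steps and points
\[
T_j-(T_j-T_{j-1})(l/k)^2,\qquad l=0,\dots,k,\quad j=1,\dots,m.
\]
For it, both errors are at most $Cn^{-(p-1)/2}$ if $p\le3$, and at most $C/n$ if $p\ge3$.
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{lem:basic}(iv). By part (ii) of that lemma, $M^\Tcal$ minimizes $J_\Tcal$ over $\Mart_{[t_0,t_1]}$, with value $MWT_\Tcal$. As in \cite{Ma26b}, part (i) then gives $J(M^\Scal)\le(1+C|\Scal|^{1/2})^2MOT$ for every partition $\Scal$.

Write $\omega:=\omega_p(\Tcal)$. Propositions~\ref{prop:moment} and~\ref{prop:comparison}, applied to $M^\Scal$, show that
\[
MWT_\Tcal\le J_\Tcal(M^\Scal)\le MOT+\tfrac32\big(J(M^\Scal)-MOT\big)+C\omega .
\]
Letting $|\Scal|\to0$, we obtain $MWT_\Tcal\le MOT+C\omega$. The same propositions, applied to $M^\Tcal$, give
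\[
0\le\tfrac12\big(J(M^\Tcal)-MOT\big)\le MWT_\Tcal-MOT+C\omega .
\]
These two inequalities imply \eqref{eq:main}. The graded partition satisfies $|\Tcal|_*\le2\sqrt{t_1-t_0}/k$.
\end{proof}

\section{Dual potentials and comparison of the costs}\label{sec:comparison}

Mollifying $\hs$ preserves Assumption~\ref{ass:ref} with uniform constants, and $J$, $J_\Tcal$ and $MOT$ converge as the mollification is removed. In proving Proposition~\ref{prop:comparison} we may therefore assume that all derivatives of $\hs$ are bounded. The constants will not depend on these additional bounds.

Set $L(t,x,\sigma):=\frac12|\hs(t,x)|^2-\langle\sigma,\hs(t,x)\rangle$. Since $|\sigma-\hs|^2=|\sigma|^2+2L$, we have
\[
J^i_\Tcal(M)-J^i(M)=2R_i(M),\qquad R_i(M):=\EE\int_{s_i}^{s_{i+1}}\big[L(r,\hM_r,\sigma_r)-L(r,M_r,\sigma_r)\big]dr .
\]

\paragraph{Smooth potentials.}
Let $\Ccal$ be the set of smooth, uniformly convex functions on $\RR^d$ whose derivatives of each order at least three are bounded. Let $\Ccal_b\subset\Ccal$ consist of those with bounded Hessian. Given $\psi\in\Ccal$ and $[s,s']\subseteq[t_0,t_1]$, consider the equation
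\begin{equation}\label{eq:PDE}
\partial_tv+\tfrac12\langle\alpha(t,\nabla v),D^2v-I\rangle=0\ \text{ on }[s,s']\times\RR^d,\qquad v(s',\cdot)=\psi^* .
\end{equation}
With $\alpha$ and its derivatives evaluated at $(t,\nabla v)$, and $C_0:=1+\frac12\sup\tr\alpha$, we write
\begin{gather*}
H:=D^2v,\qquad \kappa:=|D^3v|,\qquad N:=C_0-\partial_tv,\\
b_k:=\tfrac12\langle\partial_{x_k}\alpha,H-I\rangle,\qquad \Acal:=\partial_t+\tfrac12\langle\alpha,D^2\rangle+b\cdot\nabla .
\end{gather*}
Lemmas~\ref{lem:PDE}, \ref{lem:duality} and~\ref{lem:derivatives} below are proved in the appendix.

\begin{lemma}[Solution of the dual equation]\label{lem:PDE}
Equation \eqref{eq:PDE} has a smooth solution such that $D^kv$ is bounded for each $k\ge2$, $H$ is positive definite, and $\nabla v(t,\cdot)$ is a diffeomorphism of $\RR^d$. It satisfies
\[
c(1+|H|)\le N\le C(1+|H|),\qquad \Acal\nabla v=0,\qquad|\Acal N|\le CN,\qquad|\Acal H|\le C(N\kappa+N^3).
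\]
If $\psi\in\Ccal_b$, then $v(t,\cdot)^*\in\Ccal_b$ for all $t$.
\end{lemma}

We call $\phi(t,\cdot):=v(t,\cdot)^*$ the \emph{potential} generated by $\psi$. We also regard $H$, $N$, $\kappa$ and $b$ as functions of $(t,x)$, through $y=\nabla\phi(t,x)$. Then
\begin{equation}\label{eq:phi}
D^2\phi=H^{-1},\qquad\partial_t\phi=\tfrac12\langle\alpha,H-I\rangle\ge-C_0 .
\end{equation}
Given $(t,x)$, let $Y$ solve $dY_r=b\,dr+\hs(r,\nabla v(r,Y_r))\,dB_r$ with $Y_t=\nabla\phi(t,x)$, and put $X_r=X_r^{t,x}:=\nabla v(r,Y_r)$. The identity $\Acal\nabla v=0$ and the definition of $b$ give
\begin{equation}\label{eq:X}
dX_r=\sigma^*_r\,dB_r,\qquad\sigma^*_r:=(H\hs)(r,X_r),\qquad b(r,X_r)=-\nabla_xL(r,X_r,\sigma^*_r).
\end{equation}

Let $M$ be a Brownian martingale on any filtered space, with finite third moments if $\psi\notin\Ccal_b$. Since $\phi-\psi$ is bounded, It\^o's formula and \eqref{eq:phi} yield, after localization,
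\begin{equation}\label{eq:delta}
\begin{aligned}
\delta^\phi_{[t,t']}(M)&:=\EE\Big[\phi(t',M_{t'})-\phi(t,M_t)+\int_t^{t'}L(r,M_r,\sigma_r)\,dr\Big]\\
&\phantom{:}=\frac12\,\EE\int_t^{t'}\big|H^{-1/2}(\sigma_r-H\hs)\big|^2(r,M_r)\,dr\ \ge0 .
\end{aligned}
\end{equation}
This quantity is additive in the time interval and vanishes for $M=X$. Moreover, the inequality $\frac12\langle\alpha,H\rangle+\frac12\langle\sigma\sigma^T,H^{-1}\rangle\ge\sqrt{c_0}\,|\sigma|$ gives
\begin{equation}\label{eq:growth}
\EE\phi(t',M_{t'})-\EE\phi(t,M_t)\ge\EE\int_t^{t'}\big(\sqrt{c_0}\,|\sigma_r|-C_0\big)dr .
\end{equation}

\begin{lemma}[Duality]\label{lem:duality}
Let $M\in\Mart_{[t_0,t_1]}$ and $\eps>0$. There are potentials $\phi_j$ on $[T_{j-1},T_j]$, generated by elements of $\Ccal_b$, such that $2\sum_j\delta^{\phi_j}_{[T_{j-1},T_j]}(M)\le J(M)-MOT+\eps$.
\end{lemma}

\begin{lemma}[Derivative estimates]\label{lem:derivatives}
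Let $\psi\in\Ccal$, $s'-s\le8\ell$ and $t\in[s,s'-\ell]$. Let $X=X^{t,x}$, and let $\bar N(t,x)$ be the $L^3$ norm of $\sup_{t\le r\le s'-\ell/2}N(r,X_r)$. Then, at the point $(t,x)$,
\begin{gather*}
N\le C\big(1+\ell^{-1}(\EE\psi(X_{s'})-\phi(t,x))^+\big),\\
\bar N^3\le C\big(1+\ell^{-3/2}\,\EE|X_{s'}-x|^3\big),\qquad
\kappa\le C\big(\ell^{-1}+\bar N^2\big).
\end{gather*}
\end{lemma}

\paragraph{Estimates away from the maturities.}
We first treat a single step.

\begin{lemma}[One step]\label{lem:step}
Let $\psi\in\Ccal$, let $[t,t']=[s_i,s_{i+1}]\subseteq[s,s']$ have length $h$, and let $M$ be a bounded Brownian martingale. Put $X:=X^{t,M_t}$ and
\[
K:=\sup_{t\le r\le t'}N(r,X_r)+\sup_{w\in[X_{t'},M_{t'}]}N(t',w),
\]
where $[X_{t'},M_{t'}]$ is a line segment. Then, for every $\eps>0$,
\[
|R_i(M)|\le\eps\,\delta^\phi_{[t,t']}(M)+C_\eps h^2\,\EE K^3+Ch\,\EE\int_t^{t'}(N\kappa)(r,X_r)\,dr .
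\]
\end{lemma}

\begin{proof}
We omit the time argument of $L$ and $\hs$. Integrals are over $[t,t']$, and $b$ and $N$ are evaluated along $X$. Let $\Delta:=M-X$. By \eqref{eq:phi},
\[
\Gamma:=\phi(t',M_{t'})-\phi(t',X_{t'})-Y_{t'}\cdot\Delta_{t'}\ge c\,|\Delta_{t'}|^2/K .
\]
Call a number \emph{negligible} if, for every $\eps>0$, its modulus is at most $\eps\,\EE\Gamma+C_\eps h^2\EE K^3$. We use two facts.

(a) Let $\Theta(z):=\sqrt{1+|z|^2}-1$, a convex function comparable to $\min\{|z|,|z|^2\}$. Then $\EE[(\sqrt h+hK)\Theta(\Delta_{t'})]$ is negligible. Indeed, fix $\theta\in(0,1)$. Where $\sqrt hK\le\theta$, the integrand is at most $2\theta|\Delta_{t'}|^2/K\le C\theta\Gamma$. Elsewhere it is at most $2\theta^{-1}hK|\Delta_{t'}|\le\theta\Gamma+C_\theta h^2K^3$.

(b) If $h^{-1}\EE|Z|^3$ is negligible, then so is $\EE[\Delta_{t'}\cdot Z]$. Indeed, by Young's inequality,
\[
|\Delta_{t'}||Z|\le\eps\Gamma+C_\eps K|Z|^2\le\eps\Gamma+C_\eps\big(h^2K^3+h^{-1}|Z|^3\big).
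\]

It\^o's formula gives $\EE[Y_{t'}\cdot\Delta_{t'}]=\EE\int(\langle\hs(X),\sigma-\sigma^*\rangle+b\cdot\Delta)\,dr$. Subtracting $\delta^\phi_{[t,t']}(X)=0$ from $\delta^\phi_{[t,t']}(M)$, we find
\[
\delta^\phi_{[t,t']}(M)=\EE\Gamma+Q,\qquad Q:=\EE\int\big[L(M,\sigma)-L(X,\sigma)+b\cdot\Delta\big]dr .
\]
With $Z_1:=\int(\hs(M)-\hs(X))\,dB$, It\^o's isometry and \eqref{eq:X} show that
\[
Q=\EE\int\big[L(M,\sigma^*)-L(X,\sigma^*)-\nabla_xL(X,\sigma^*)\cdot\Delta\big]dr-\EE[\Delta_{t'}\cdot Z_1].
\]
The first two derivatives of $L(\cdot,\sigma^*)$ are bounded by $CN$, so the integrand is at most $CN\Theta(\Delta_r)$ in modulus. By conditional Jensen, the first term is bounded by $C\,\EE[hK\Theta(\Delta_{t'})]$. By the Burkholder--Davis--Gundy (BDG) inequality,
\[
h^{-1}\EE|Z_1|^3\le Ch^{-1/2}\int\EE\min\{1,|\Delta_r|\}^3\,dr\le C\sqrt h\,\EE\Theta(\Delta_{t'}).
\]
Hence $Q$ is negligible by (a) and (b). In particular,
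\begin{equation}\label{eq:gap}
\EE\Gamma\le2\delta^\phi_{[t,t']}(M)+Ch^2\,\EE K^3 .
\end{equation}

On this step, $M$ and $X$ have the same reference process $\hM$. Since $L$ is affine in $\sigma$,
\[
R_i(M)=R_i(X)-Q+\EE[\Delta_{t'}\cdot Z_2],\qquad Z_2:=\int\big(\hs(X)-\hs(\hM)\big)dB+\int b\,dr .
\]
By BDG, $\EE|X_r-\hM_r|^3\le Ch^{3/2}\EE K^3$, and therefore $\EE|Z_2|^3\le Ch^3\EE K^3$. So $R_i(M)-R_i(X)$ is negligible.

Finally, the integrand of $R_i(X)$ is
\[
\tfrac12|\hs(\hM)|^2-\tfrac12|\hs(X)|^2+\big\langle H\hs(X),\hs(X)-\hs(\hM)\big\rangle .
\]
It vanishes at time $t$ and is affine in $H$. The diffusion coefficients of $X$ and $\hM$ are at most $CN$, that of $H$ is at most $C\kappa$, and $|\Acal H|\le C(N\kappa+N^3)$. The It\^o drift of the integrand is thus bounded by $C(N\kappa+N^3)$, and $|R_i(X)|\le Ch\,\EE\int(N\kappa+N^3)\,dr$. Together with \eqref{eq:gap}, this proves the lemma.
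\end{proof}

Lemma~\ref{lem:derivatives} involves the moments of $X$, whereas we only control those of $M$. The next proof passes from one to the other by perturbing the terminal condition.

\begin{lemma}[A block of steps]\label{lem:block}
For every $\eps\in(0,1)$ there are $\Lambda_\eps,C_\eps\ge1$ with the following property. Let $\phi$ be the potential generated by $\psi\in\Ccal_b$ on $[s,s']$, where $\ell\le s'-s\le8\ell$. Let $\Gcal$ be a set of steps contained in $[s,s'-\ell]$, of lengths at most $h\le\ell/\Lambda_\eps$. Then, for every Brownian martingale $M$ and every $\beta\in[2,3]$,
\[
\sum_{i\in\Gcal}|R_i(M)|\le\eps\,\delta^\phi_{[s,s']}(M)+C_\eps\frac h\ell\,\EE\int_s^{s'}(1+|\sigma_r|)\,dr+C_\eps\sqrt\ell\Big(\frac h\ell\Big)^{\frac{\beta-1}2}\EE|M_{s'}-M_s|^\beta .
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we assume that $\beta=3$ and that $M-M_s$ is bounded on $[s,s']$.

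\emph{Step 1: normalization.} It suffices to prove the estimate conditionally on each event of a countable $\Fcal_s$-measurable partition. We may thus assume that $M_s$ is so close to a point $x_0$ that $|M_s-x_0|\le\sqrt\ell$, and that $\phi(s,M_s)$ exceeds the tangent plane of $\phi(s,\cdot)$ at $x_0$ by at most $\ell$. Adding an affine function of $x$ to $\phi$ gives another potential and does not change $\delta^\phi$. By \eqref{eq:phi}, we may therefore also assume that $\phi\ge0$ everywhere and $\phi(s,M_s)\le C\ell$. Put
\[
\delta:=\delta^\phi_{[s,s']}(M),\qquad V:=\EE\int_s^{s'}(1+|\sigma_r|)\,dr,\qquad W:=\frac V\ell+\frac{\EE|M_{s'}-M_s|^3}{\sqrt\ell}\ge1 .
\]
By \eqref{eq:delta}, $\EE\psi(M_{s'})\le\delta+CV$.

\emph{Step 2: the perturbed potential.} Let $\lambda\in[h,\ell]$ and
\[
g(x):=\ell^{-1}\psi(x)+\ell^{-1/2}\big(\ell+|x-x_0|^2\big)^{3/2},\qquad e:=\delta+\lambda\,\EE g(M_{s'})\le2\delta+C\lambda W .
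\]
Let $\widetilde\phi$ be the potential generated by $\psi+\lambda g\in\Ccal$. In the rest of the proof, $X$, $N$, $\bar N$ and $\kappa$ refer to $\widetilde\phi$. Set $G(t,x):=\EE g(X^{t,x}_{s'})$, so that $G(r,X_r)$ is a martingale. Applying \eqref{eq:delta} to $X$, with both potentials, gives
\begin{equation}\label{eq:G}
\widetilde\phi\ge\phi+\lambda G\ge\phi\ge0 .
\end{equation}
Applying it to $M$ gives, for all $t\in[s,s']$,
\begin{equation}\label{eq:transfer}
\delta^{\widetilde\phi}_{[t,s']}(M)+\EE(\widetilde\phi-\phi)(t,M_t)=\delta^\phi_{[t,s']}(M)+\lambda\,\EE g(M_{s'})\le e .
\end{equation}
In particular, $\EE G(t,M_t)\le e/\lambda$. We have $\psi+\lambda g\le2\ell g$ and $\EE|X^{t,x}_{s'}-x|^3\le8\,\EE|X^{t,x}_{s'}-x_0|^3\le8\sqrt\ell\,G(t,x)$. Lemma~\ref{lem:derivatives} therefore implies
\begin{equation}\label{eq:pointwise}
N\le C(1+G),\qquad N\kappa+\bar N^3\le C\ell^{-1}(1+G)\qquad\text{on }[s,s'-\ell]\times\RR^d .
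\end{equation}

\emph{Step 3: summation.} Let $[t,t']$ be the step with index $i\in\Gcal$, let $V_i$ be its contribution to $V$, and let $X=X^{t,M_t}$. The random function
\[
u(w):=\widetilde\phi(t',w)-\phi(t,M_t)-\nabla\phi(t,M_t)\cdot(w-M_t)+C_0h_i
\]
is convex. By \eqref{eq:phi} and \eqref{eq:G}, it dominates $\lambda G(t',\cdot)$. Hence $\lambda G(t',\cdot)\le u(M_{t'})+u(X_{t'})$ on the segment $[X_{t'},M_{t'}]$. By \eqref{eq:delta}, \eqref{eq:transfer} and \eqref{eq:pointwise},
\begin{align*}
\EE u(M_{t'})&\le\EE(\widetilde\phi-\phi)(t',M_{t'})+\delta+CV_i\le2e+CV_i,\\
\EE u(X_{t'})&\le\EE(\widetilde\phi-\phi)(t,M_t)+C\,\EE\int_t^{t'}N(r,X_r)\,dr\le e+Ch_i(1+e/\lambda)\le C(e+V_i).
\end{align*}
We apply Lemma~\ref{lem:step} to $\widetilde\phi$ with $\eps/4$, and bound $K^3$ and $N\kappa$ by \eqref{eq:pointwise}, using $N\le\bar N$. This gives
\[
|R_i(M)|\le\frac\eps4\,\delta^{\widetilde\phi}_{[t,t']}(M)+C_\eps\frac{h_i^2}\ell\Big(1+\frac{e+V_i}\lambda\Big).
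\]
Since $\sum h_i^2\le8h\ell$ and $h\le\lambda$, we deduce from \eqref{eq:transfer} that
\[
\sum_{i\in\Gcal}|R_i(M)|\le\Big(\frac\eps4+C_\eps'\frac h\lambda\Big)e+C'_\eps hW,
\]
with $C'_\eps\ge1$ independent of $\lambda$. Choose $\Lambda_\eps:=4C'_\eps/\eps$ and $\lambda:=\Lambda_\eps h$. The right-hand side is then at most $\eps\delta+C_\eps hW$, as claimed.

\emph{Step 4: truncation.} In the general case, put $\rho:=\sqrt{\ell/h}$ and $\xi:=M_{s'}-M_s$. Let $\tau$ be the first time $r\ge s$ at which $|M_r-M_s|=\rho$, capped at $s'$. Let $M^\tau$ be the stopped martingale, and put $U:=\EE\int_\tau^{s'}(1+|\sigma_r|)\,dr$. We have $|L|\le C(1+|\sigma|)$, and $\EE\psi(M_\tau)\le\EE\psi(M_{s'})$ by convexity. Therefore
\[
\sum_{i\in\Gcal}|R_i(M)-R_i(M^\tau)|\le CU,\qquad\delta^\phi_{[s,s']}(M^\tau)\le\delta^\phi_{[s,s']}(M)+CU .
\]
Doob's inequality gives $\PP(\tau<s')\le\rho^{-\beta}\EE|\xi|^\beta$. By H\"older's inequality and BDG,
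\[
U\le C\big(\ell\rho^{-\beta}+\sqrt\ell\,\rho^{1-\beta}\big)\EE|\xi|^\beta\le C\sqrt\ell\,\rho^{1-\beta}\,\EE|\xi|^\beta .
\]
Also $h\ell^{-1/2}\,\EE|M_\tau-M_s|^3\le h\ell^{-1/2}\rho^{3-\beta}\,\EE|\xi|^\beta=\sqrt\ell\,\rho^{1-\beta}\,\EE|\xi|^\beta$. It remains to apply Steps 1--3 to $M^\tau$.
\end{proof}

\paragraph{Estimates near a maturity.}
A nearly optimal martingale cannot move much just before a maturity, because slowing it down there would lower its cost.

\begin{lemma}\label{lem:boundary}
Let $\phi$ be a potential on $[S,T]$ generated by an element of $\Ccal_b$. Let $M$ be a Brownian martingale and $\delta:=\delta^\phi_{[S,T]}(M)$. For $0<\ell\le T-S$,
\[
\EE\int_{T-\ell}^T|\sigma_r|\,dr+\sqrt\ell\;\EE|M_T-M_{T-\ell}|\le C(\delta+\ell),
\]
where $C$ depends also on $T-S$ and on an upper bound for $\EE|M_T-M_S|^2$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, we may assume that $\ell\le(T-S)/8$. Let $t:=T-\ell$. Let $\theta$ be the increasing bijection of $[S,T]$ which is affine on $[S,t]$ and on $[t,T]$, with $\theta(t)=T-4\ell$. Its slopes are $1+O(\ell)$ and $4$, and $|\theta(r)-r|\le3\ell$.

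The process $M'_{\theta(r)}:=M_r$ is driven by the Brownian motion $B'_{\theta(r)}:=\int_S^r\sqrt{\theta'}\,dB$, with coefficient $\sigma_r/\sqrt{\theta'(r)}$. The integral of $L$ along $M'$ equals
\[
\int_S^T\Big[\tfrac12\theta'(r)\,|\hs(\theta(r),M_r)|^2-\sqrt{\theta'(r)}\,\langle\sigma_r,\hs(\theta(r),M_r)\rangle\Big]dr .
\]
As $\hs$ is Lipschitz in time, $0\le\delta^\phi_{[S,T]}(M')\le\delta+\EE\int_t^TL(r,M_r,\sigma_r)\,dr+C\ell$. By \eqref{eq:delta} on $[t,T]$, it follows that
\begin{equation}\label{eq:Pi}
\EE\phi(T,M_T)-\EE\phi(t,M_t)\le2\delta+C\ell .
\end{equation}
In view of \eqref{eq:growth}, this bounds the first term of the lemma.

Next, $\partial_tv+\frac{c_0}2\tr H\le C_0$. Hence $\EE v(T,y+\sqrt{c_0\ell}\,\xi)\le v(t,y)+C_0\ell$ for every $y$, where $\xi$ is a standard Gaussian vector. Fix a coordinate vector $e_k$ and let $\rho:=\sqrt{2c_0\ell/\pi}$. Conditioning on the sign of $\xi\cdot e_k$ and using convexity, we get $\frac12\sum_\pm v(T,y\pm\rho e_k)\le v(t,y)+C_0\ell$.

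Let $\varsigma$ be the sign of $(M_T-M_t)\cdot e_k$, and put $\zeta:=\frac\rho2(\varsigma-\EE[\varsigma|\Fcal_t])e_k$ and $y:=\nabla\phi(t,M_t)$. Given $\Fcal_t$, the vector $\zeta$ is centred and lies between $-\rho e_k$ and $\rho e_k$. Thus $\EE[v(T,y+\zeta)|\Fcal_t]\le v(t,y)+C_0\ell$. Taking expectations in $\phi(T,M_T)\ge M_T\cdot(y+\zeta)-v(T,y+\zeta)$, we obtain
\[
\EE\phi(T,M_T)\ge\EE\phi(t,M_t)+\tfrac\rho2\,\EE|(M_T-M_t)\cdot e_k|-C_0\ell .
\]
With \eqref{eq:Pi}, this bounds the second term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
The case $p=2$ follows from Lemma~\ref{lem:basic}(i), since $|\Tcal|\le C|\Tcal|_*$. Let $p>2$, and let $S<T$ be consecutive maturities. Let $\phi$ be a potential on $[S,T]$ generated by an element of $\Ccal_b$, and put $\delta:=\delta^\phi_{[S,T]}(M)$. By Lemma~\ref{lem:duality}, it suffices to prove that
\begin{equation}\label{eq:goal}
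\sum_{i:\,S\le s_i<T}|R_i(M)|\le\tfrac12\delta+C\omega_p(\Tcal),
\end{equation}
with $C$ independent of $\phi$.

For $k\ge0$, let $\ell_k:=2^{-k}(T-S)$, and let $\Gcal_k$ be the set of steps with $\ell_k/2<T-s_i\le\ell_k$. Let $I_k:=[T-\ell_k,T-\ell_k/8]$, and let $\xi_k$ be the increment of $M$ over $I_k$. Suppose that the steps in $\Gcal_k$ have lengths at most $h\le\ell_k/(8\Lambda_{1/12})$. Lemma~\ref{lem:block} on $I_k$, with $\ell=\ell_k/8$, and Lemma~\ref{lem:boundary} then give
\begin{equation}\label{eq:group}
\sum_{i\in\Gcal_k}|R_i(M)|\le\frac1{12}\delta^\phi_{I_k}(M)+Ch\Big(1+\frac\delta{\ell_k}\Big)+C\sqrt{\ell_k}\Big(\frac h{\ell_k}\Big)^{\frac{\bar p-1}2}\EE|\xi_k|^{\bar p}.
\end{equation}
Almost every time belongs to at most three of the intervals $I_k$. The first terms in \eqref{eq:group} therefore add up to at most $\delta/4$. By BDG and $\bar p\ge2$, we also have $\sum_k\EE|\xi_k|^{\bar p}\le C$. Below, $\Lambda$ is a large constant on which $C$ does not depend.

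\emph{The bound in terms of $\theta:=|\Tcal|_*$.} We use \eqref{eq:group} with $h=\theta\sqrt{\ell_k}$ for all $k$ such that $\sqrt{\ell_k}\ge\Lambda\theta$. The second terms add up to at most $C\theta+C\delta/\Lambda$. The third terms are $C\theta^{(\bar p-1)/2}\ell_k^{(3-\bar p)/4}\,\EE|\xi_k|^{\bar p}$, and add up to at most $C\theta^{(\bar p-1)/2}$. The remaining steps have lengths at most $\Lambda\theta^2$, so they contribute at most $C\sqrt\Lambda\,\theta$ by Lemma~\ref{lem:basic}(i). For large $\Lambda$, this gives \eqref{eq:goal} with $\theta^{(\bar p-1)/2}$ in place of $\omega_p(\Tcal)$.

\emph{The bound in terms of $h:=|\Tcal|$.} Let $p'$ be the conjugate exponent of $p$. Every increment $\xi=M_{t'}-M_t$ satisfies
\begin{equation}\label{eq:interp}
\EE|\xi|^\beta\le C(\EE|\xi|)^{\beta-(\beta-1)p'},\qquad2\le\beta\le\bar p .
\end{equation}
For $p<\infty$ this is H\"older's inequality. For $p=\infty$, let $\tau$ be the first time after $t$ at which $|M-M_t|=1$. Then $\EE|\xi|^\beta\le\EE|\xi|+C\,\PP(\tau\le t')\le C\,\EE|\xi|$, by \eqref{eq:JN} and Doob's inequality.

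Put $\ell_*:=\delta+\Lambda h^{1/p'}$, so that $h\ell_*^{-p'}\le1/\Lambda$. We use \eqref{eq:group} for all $k$ with $\ell_k\ge\ell_*$. There are at most $C\log(2+1/h)$ such $k$, and each second term is at most $Ch$. Lemma~\ref{lem:boundary} gives $\EE|\xi_k|\le C\sqrt{\ell_k}$. By \eqref{eq:interp}, the third term is at most
\[
C\ell_k\big(h\ell_k^{-p'}\big)^{(\bar p-1)/2}.
\]
For $p=\infty$ this equals $Ch$. For $2<p<\infty$ we have $(\bar p-1)p'>2$, so these bounds form a geometric series whose sum is at most $C\Lambda^{-1/2}\ell_*$.

The remaining steps lie in $[T-\ell_*,T]\cap[S,T]$. By Lemma~\ref{lem:boundary} and \eqref{eq:interp} with $\beta=2$, this interval contributes at most $C\ell_*^{1-p'/2}$ to $J(M)$. By Lemma~\ref{lem:basic}(i), these steps contribute at most $C\sqrt h\,\ell_*^{1-p'/2}\le C\Lambda^{-1/2}\ell_*$ to \eqref{eq:goal}. The left-hand side of \eqref{eq:goal} is thus at most
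\[
\big(\tfrac14+C\Lambda^{-1/2}\big)\delta+C\Lambda^{1/2}h^{1-1/p}+Ch\log(2+1/h).
\]
Choosing $\Lambda$ large completes the proof.
\end{proof}

\section{Lower bounds and further extensions}\label{sec:further}

\paragraph{Optimality of the exponent.}
The dependence on $p$ in Theorem~\ref{thm:main} is a feature of the scheme. Within one step, a Bass interpolation cannot adapt its volatility to many oscillations of $\hs$. The marginals constructed below are not irreducible, and the interpolation is that of Definition~\ref{def:interp}.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $d=1$, $[t_0,t_1]=[0,1]$, $\hs(x)=2+\sin x$ and $p\in[2,\infty)$. There are initial and terminal marginals $\mu\preceq_c\nu$ in $\Prob_p(\RR)$ and $c>0$ such that, for every partition with $n$ steps and every $\eta\in\mathcal M_\Tcal$,
\[
J(M^\eta)-MOT\ge c\,\frac{n^{-(p-1)/2}}{\log^2(n+1)} .
\]
\end{proposition}

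\begin{proof}
For $\lambda\ge1$, put $H_\lambda:=1+\lambda/\hs^2$, $\varsigma_\lambda:=H_\lambda\hs$ and
\[
\mathcal E_\lambda(M):=\EE\int_0^1\frac{(\sigma_r-\varsigma_\lambda(M_r))^2}{H_\lambda(M_r)}\,dr .
\]
We have $(\sigma-\hs)^2=(\sigma-\varsigma_\lambda)^2/H_\lambda+\sigma^2(1-1/H_\lambda)-\lambda$. By It\^o's formula, $J(M)-\mathcal E_\lambda(M)$ therefore depends only on the laws of $M_0$ and $M_1$.

Fix a large $\Lambda$. For $k\ge1$, let $\lambda_k:=4^k$ and $x_k:=2\Lambda\lambda_k$. Let $X^k$ solve $dX=\varsigma_{\lambda_k}(X)\,dB$ from $x_k$, stopped on leaving $(x_k/2,3x_k/2)$. Since $\varsigma_\lambda\le4\lambda$, it is stopped before time $1$ with probability at most $16/\Lambda^2$. Hence $\mathcal E_{\lambda_k}(X^k)\le C\lambda_k/\Lambda^2$. With probability weights $w_k$ proportional to $k^{-2}\lambda_k^{-p}$, let
\[
\mu:=\sum_kw_k\delta_{x_k},\qquad\nu:=\sum_kw_k\Law(X^k_1).
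\]
Both laws belong to $\Prob_p(\RR)$. They give the same price to calls struck in the gaps between the intervals $[x_k/2,3x_k/2]$, so no martingale coupling crosses a gap. Given $M_0=x_k$, every admissible martingale thus has terminal law $\Law(X_1^k)$.

Let $C_1$ be the constant of Lemma~\ref{lem:oscillation}, and let $k$ be minimal with $\lambda_k^2\ge2C_1n$. The steps of length at least $1/(2n)$ cover at least half of $[0,1]$. By Lemma~\ref{lem:oscillation}, $\mathcal E_{\lambda_k}(M^\eta)\ge c\lambda_k$ conditionally on $M_0^\eta=x_k$, with $c$ independent of $\Lambda$. Replacing $M^\eta$ by $X^k$ on this event preserves admissibility. For large $\Lambda$, it lowers $J$ by at least $cw_k\lambda_k/2$. The claim follows, since $\lambda_k\le C\sqrt n$ and $k\le C\log(n+1)$.
\end{proof}

\paragraph{Limits for the error in the value.}
Keep $\hs(x)=2+\sin x$ and take $\mu=\nu=\delta_{-\pi/2}$. The only admissible martingale is constant, so
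\[
MWT_\Tcal-MOT=\sum_i\int_0^{h_i}\big(\EE\,\hs^2(\hM^{0,-\pi/2}_r)-1\big)dr .
\]
The integrand is positive for $r>0$ and has derivative $1$ at $r=0$. The error is thus at least $c\sum h_i^2\ge c/n$, and higher moments do not lead beyond order one.

For the Lipschitz coefficient $\hs(x)=1+\min\{|x|,1\}$ and $\mu=\nu=\delta_0$, the corresponding integrand is at least $c\sqrt r$. The error is then at least $c\sum h_i^{3/2}\ge cn^{-1/2}$. Hence the second estimate in \eqref{eq:main} fails for general Lipschitz coefficients.

\paragraph{References that degenerate or grow.}
For compactly supported marginals, Assumption~\ref{ass:ref} is only needed locally. As in \cite{Ma26b}, let $\hs$ be uniformly Lipschitz in $x$ on an open convex set $A$, and suppose that the reference stays in $A$ and has absolutely continuous kernels. Suppose that $\hs$ is invertible, and that $\partial_t\hs$ and $D^k_x\hs$, $0\le k\le3$, are continuous on $[t_0,t_1]\times A$. If the terminal marginal is prescribed and has compact support in $A$, then \eqref{eq:main} holds with $p=\infty$ for every optimizer of \eqref{eq:MWT}. This covers the multi-asset Black--Scholes reference on $(0,\infty)^d$.

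To see this, let $A_0$ be the convex hull of the terminal support and fix $x_0\in A_0$. Choose $\zeta\in C_c^\infty(A;[0,1])$ equal to $1$ near $A_0$. The coefficient $\hs(t,x_0+\zeta(x)(x-x_0))$ satisfies Assumption~\ref{ass:ref}. Admissible martingales stay in $A_0$, so this modification does not change $J$. Started in $A_0$, the two references agree over a step except with probability $O(h_i^4)$, and both have bounded fourth moments. Thus $J_\Tcal^{1/2}$, and hence $J_\Tcal$, changes by at most $C|\Tcal|\le C\omega_\infty(\Tcal)$. Proposition~\ref{prop:comparison} therefore holds for the original coefficient, uniformly over admissible martingales, and the proof of \eqref{eq:main} applies unchanged.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:PDE}]
The derivatives of $\psi^*$ of each order at least two are bounded. Hence $w:=v-\psi^*$ has to solve a uniformly parabolic quasilinear equation with zero terminal datum, whose coefficients are bounded together with all their derivatives.

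We use Schauder's theorem \cite[Chapter~IV, Theorem~5.1]{LaSoUr68}: a linear uniformly parabolic Cauchy problem with bounded H\"older coefficients and source is uniquely solvable in the H\"older class $C^{1+\gamma/2,2+\gamma}$, with the corresponding estimate, and likewise in the classes of higher order. By the usual contraction argument, $w$ exists for a short time and has bounded derivatives of all orders. It can be continued as long as its $C^{2+\gamma}$ norm stays bounded.

On the interval of existence, differentiation of \eqref{eq:PDE} gives
\begin{equation}\label{eq:H}
\Acal\nabla v=0,\qquad\Acal N=\tfrac12\langle\partial_t\alpha,H-I\rangle,\qquad\Acal H=-UH-HU^T,
\end{equation}
where
\[
U_{kl}:=\tfrac12\langle\partial_{x_l}\alpha,\partial_{y_k}H\rangle+\tfrac14\sum_jH_{kj}\langle\partial_{x_j}\partial_{x_l}\alpha,H-I\rangle .
\]
Let $Y$ be the diffusion with generator $\Acal$ started at $(t,y)$, and let $d\Phi_r=\Phi_rU(r,Y_r)\,dr$ with $\Phi_t=I$. Both $\Phi$ and $\Phi^{-1}$ are bounded, and $\Phi H\Phi^T$ is a martingale along $Y$. Therefore
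\[
H(t,y)=\EE\big[\Phi_{s'}D^2\psi^*(Y_{s'})\Phi_{s'}^T\big]
\]
is positive definite, uniformly so if $\psi\in\Ccal_b$. Consequently $N=C_0+\frac12\langle\alpha,H-I\rangle$ is comparable to $1+|H|$. The stated bounds on $\Acal N$ and $\Acal H$ now follow from \eqref{eq:H}.

In particular, $e^{Cr}N(r,Y_r)$ is a submartingale, so $N\le C\sup N(s',\cdot)$. This bounds $\partial_tw$, $w$ and $D^2w$ a priori. By interpolation, $\nabla w$ is bounded, Lipschitz in $y$ and $\frac12$-H\"older in $t$. Schauder's estimate then bounds the $C^{2+\gamma}$ norm, and the solution exists on all of $[s,s']$. Since $v(t,\cdot)-\psi^*$ is bounded, $v(t,\cdot)$ is superlinear, and its gradient is a diffeomorphism. The last assertion follows by differentiating $D^2v^*=H^{-1}\circ\nabla v^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Let $S<T$ be consecutive maturities, and let $\mu,\nu$ be the laws of $M_S,M_T$. Write $\phi^\psi$ for the potential on $[S,T]$ generated by $\psi$, and set
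\[
\gamma:=\sup_{\psi\in\Ccal_b}\big[\mu(\phi^\psi(S,\cdot))-\nu(\psi)\big].
\]
This is finite by \eqref{eq:delta}. The contribution of $[S,T]$ to $J(M)$ equals
\begin{equation}\label{eq:contribution}
m_2(\nu)-m_2(\mu)+2\gamma+2\inf_{\psi\in\Ccal_b}\delta^{\phi^\psi}_{[S,T]}(M).
\end{equation}

Fix a partition $\Scal$ of $[S,T]$. For a chain $\eta$ on $\Scal$ with first element $\mu$ and last element $\eta_T$, put $f_\psi(\eta):=\frac12\widetilde F(\eta)+\eta_T(\psi)-\nu(\psi)$. By Lemma~\ref{lem:basic}(iii), $f_\psi$ is convex and has weakly compact sublevel sets. By parts (i) and (ii) of that lemma, there is $\theta=C|\Scal|^{1/2}$ such that every Brownian martingale with marginals $\eta$ satisfies
\[
\tfrac12\widetilde F(\eta)\le\EE\int_S^TL\,dr+\theta\big(1+m_2(\eta_T)\big).
\]
We apply this to the process $X$ associated with $\psi+\theta|\cdot|^2$ and started from $\mu$. It shows that $\inf f_\psi\le\gamma':=\gamma+\theta(1+m_2(\nu))$ for every $\psi\in\Ccal_b$.

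The class $\Ccal_b$ is convex and $f_\psi$ is affine in $\psi$. Separation in $\RR^k$ therefore gives $\inf_\eta\max_{j\le k}f_{\psi_j}(\eta)\le\gamma'$ for any $\psi_1,\dots,\psi_k\in\Ccal_b$. By compactness, a single chain $\eta$ satisfies $f_\psi(\eta)\le\gamma'$ for all $\psi\in\Ccal_b$. As $\Ccal_b$ is a cone, it follows that $\widetilde F(\eta)\le2\gamma'$ and that $\eta_T(\psi)\le\nu(\psi)$ on $\Ccal_b$. A Lipschitz convex function is approximated in $\Ccal_b$ by mollifying it and adding a small quadratic, so $\eta_T\preceq_c\nu$. Replacing $\eta_T$ by $\nu$, we obtain a chain from $\mu$ to $\nu$ with $F\le m_2(\nu)-m_2(\mu)+2\gamma'$.

Concatenate these chains over all maturities. The Bass interpolation of the result is admissible, and its cost is at most $(1+C|\Scal|^{1/2})F$ by Lemma~\ref{lem:basic}. We let $|\Scal|\to0$ and compare with \eqref{eq:contribution}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:derivatives}]
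Let $s'':=s'-\ell/2$ and $N_r:=N(r,X_r)$. The process $e^{Cr}N_r$ is a submartingale, and $N_r\le C(1+|\sigma^*_r|)$. Hence, for $r\in[t,s'']$,
\[
N_r\le\frac C\ell\,\EE\Big[\int_{s''}^{s'}(1+|\sigma^*_u|)\,du\,\Big|\,\Fcal_r\Big].
\]
For $r=t$, this and \eqref{eq:growth} give the first estimate. The second follows from the Cauchy--Schwarz, Doob and BDG inequalities.

For the third we construct a convex function of $H$ and $D^3v$. For a nonzero positive semidefinite matrix $P$, let $n(P):=2\tr P-|P|$, which is comparable to $|P|$, and let $\chi:=\sqrt n$. If $E^\perp$ is the component of a symmetric matrix $E$ orthogonal to $P$, then
\[
D^2\chi[E,E]=-\frac{(Dn[E])^2}{4n^{3/2}}-\frac{|E^\perp|^2}{2|P|\sqrt n}.
\]
This is negative for $E\ne0$, because $Dn[P]=n>0$. For a tensor $\Xi\ne0$, set
\[
\Psi(P,\Xi):=|\Xi|^{3/2}\chi(P)^{-1/2}.
\]
The map $(\chi,\Xi)\mapsto\chi\,|\Xi/\chi|^{3/2}$ is convex, being the perspective of a convex function. Its derivative in $\chi$ is negative and its Hessian in $\Xi$ is positive definite. Hence $D^2\Psi$ is positive definite. By homogeneity in each variable and compactness,
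\[
D^2\Psi[(E,Z),(E,Z)]\ge c\Psi\Big(\frac{|E|^2}{|P|^2}+\frac{|Z|^2}{|\Xi|^2}\Big),\qquad|P||D_P\Psi|+|\Xi||D_\Xi\Psi|\le C\Psi .
\]

We evaluate $\Psi$ at $(I+H,D^3v)$, where it is comparable to $\kappa^{3/2}N^{-1/4}$. In the variable $y$, we have $|U|+|\nabla b|\le C(\kappa+N^2)$ and $|\nabla U|\le C(|D^4v|+N\kappa+N^3)$. Differentiating \eqref{eq:H}, we get $|\Acal D^3v|\le C(N|D^4v|+\kappa^2)$ on the set $\{\kappa\ge N^2\}$. On this set, the chain rule and the ellipticity of $\alpha$ give
\[
\frac{\Acal\Psi}\Psi\ge c\frac{\kappa^2}{N^2}+c\frac{|D^4v|^2}{\kappa^2}-C\frac{N|D^4v|}\kappa-C\kappa\ge c\frac{\kappa^2}{N^2}-C'\kappa .
\]
For a large constant $\Lambda$, we therefore have $\Acal\Psi\ge\Psi/(s''-r)$ wherever
\[
\kappa>\Lambda N\big(N+(s''-r)^{-1/2}\big).
\]
Let $\tau\ge t$ be the first time at which this condition fails along $X$. Then $\tau<s''$, because $\kappa$ is bounded. Up to $\tau$, the process $(s''-r)^{3/4}\Psi$ is a bounded submartingale. At $\tau$ it is at most $CN_\tau^{5/4}(1+\sqrt\ell\,N_\tau)^{3/2}$. Since $s''-t\ge\ell/2$, we conclude that
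\[
\kappa(t,x)^{3/2}\le CN(t,x)^{1/4}\,\EE\big[N_\tau^{5/4}(\ell^{-1/2}+N_\tau)^{3/2}\big]\le C\big(\ell^{-1/2}+\bar N(t,x)\big)^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:oscillation}
Let $\hs(x)=2+\sin x$ and $\varsigma_\lambda=\hs+\lambda/\hs$. There are absolute constants $c>0$ and $C_1\ge2$ with the following property. Let $h=t'-t\le1$ and $\lambda\ge\sqrt{C_1/h}$, and let $M_r=\EE[f(\hM^{t,x}_{t'})|\Fcal_r]$ be square integrable. Then
\[
\EE\int_t^{t'}\big(\sigma_r-\varsigma_\lambda(M_r)\big)^2dr\ge c\lambda^2h .
\]
\end{lemma}

\begin{proof}
By density in $L^2$, we may assume that $f\in C_c^\infty(\RR)$. Write $M_r=u(r,\hM_r)$ and $\bar\sigma:=\sigma/\lambda$, so that $\sigma=\hs\,\partial_xu$. Differentiating the equation $\partial_tu+\frac12\hs^2\partial_{xx}u=0$ shows that
\[
Z_r:=\bar\sigma_r\exp\Big(-\frac12\int_t^r(\hs\hs'')(\hM_s)\,ds\Big)
\]
is a martingale. Denote the left-hand side of the claim by $e\lambda^2h$. We may assume that $e\le1$. Then $\EE\int_t^{t'}\bar\sigma_r^2\,dr\le Ch$. As $\EE Z_r^2$ is nondecreasing, it is at most $C$ for $r\le t+h/2$.

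Place $\lfloor\lambda^2h/2\rfloor$ consecutive cells $[s,s+\lambda^{-2}]$ in $[t,t+h/2]$. To each cell attach the quantity
\[
\sup_{s\le r\le s+\lambda^{-2}}\EE(\bar\sigma_r-\bar\sigma_s)^2+\lambda^2\,\EE\int_s^{s+\lambda^{-2}}\big(\bar\sigma_r-1/\hs(M_r)\big)^2dr .
\]
On a cell, $|\bar\sigma_r-\bar\sigma_s|\le C|Z_r-Z_s|+C\lambda^{-2}|Z_s|$, so the first terms add up to at most $C$. The second terms add up to at most $2e\lambda^2h+C$. On some cell the quantity is therefore at most $e':=C(e+1/C_1)$. On that cell, $\EE(M_r-M_s-\lambda\bar\sigma_s(B_r-B_s))^2\le e'$. By Brownian scaling, $\EE\,g(M_s,\bar\sigma_s)\le Ce'$, where
\[
g(x,\beta):=\int_0^1\EE\big(\beta-1/\hs(x+\beta B_r)\big)^2dr .
\]
The function $g$ is continuous, strictly positive, periodic in $x$ and coercive in $\beta$. Hence $\inf g>0$, and $e$ is bounded below once $C_1$ is large.
\end{proof}

\end{document}
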